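# The minimax mean-square error of functional linear regression with functional response

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benatia, Carrasco and Florens (2017) study the mean-square error (MSE) of a Tikhonov estimator of $\Pi$ in $Y=\Pi Z+U$, assuming $\Pi^*=V_Z^{\beta/2}R$ with $R$ Hilbert–Schmidt. We allow $R$ to be merely bounded, provided that $\Pi$ remains Hilbert–Schmidt. We introduce an explicit rate $r_n$ that depends on all the eigenvalues of the covariance operators $V_Z$ and $V_U$. With independent Gaussian errors, $r_n$ is a minimax lower bound, up to a universal constant, for every sample size and every pair of spectra. We construct an estimator that uses the source class but neither covariance operator. For $\beta\ge2$ and $E\|Z\|^4<\infty$, its conditional MSE is $O_p(r_n)$ for arbitrary spectra. It attains $r_n$ for every $\beta>0$ under conditions on kurtosis, eigenvalue regularity and the signal-to-noise ratio. For $R$ in an operator-norm ball, regressors with bounded kurtosis and power-law eigenvalues, Gaussian errors, and $\beta$ above an explicit threshold, we also find the exact asymptotic minimax constant.

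*Keywords:* Functional regression; Minimax risk; Source condition; Singular values; Pinsker constant

## 1. Introduction

Regressions of one curve on another arise when, for instance, a daily load profile is explained by a temperature path. The coefficient is then an operator $\Pi$. Benatia, Carrasco and Florens (2017), hereafter BCF, estimate it by Tikhonov regularization. Their main result, Proposition 2, bounds the MSE when $\Pi^*=V_Z^{\beta/2}R$ and $R$ is Hilbert–Schmidt. The errors enter that bound only through their total variance.

This paper shows that the best attainable MSE depends in general on the whole spectrum of the error covariance $V_U$, and identifies this dependence. The source condition may be any bound on the partial sums of the squared singular values of $R$ that keeps $\Pi$ Hilbert–Schmidt. There are three main results.

1. With independent Gaussian errors, the quantity $r_n$ in (7) is a finite-sample minimax lower bound for every law of the regressor. A new estimator attains it. If $\beta\ge2$, this holds for the conditional MSE under the moment conditions of BCF, with no restriction on either spectrum. For general $\beta>0$ we use bounded kurtosis, a regularity condition on the eigenvalues of $V_Z$, and a bounded signal-to-noise ratio (Theorem 4).
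2. When both spectra decay polynomially and $Z$ has bounded kurtosis, the estimator improves on Tikhonov regularization and spectral cut-off by a power of $n$ at certain fixed operators that satisfy the assumptions of BCF (Propositions 5 and 6).
3. Suppose that $R$ ranges over an operator-norm ball, the errors are independent Gaussian, and $Z$ has bounded kurtosis and eigenvalues $\lambda_i\sim\ell i^{-a}$. Let $\gamma=a\beta/(a\beta+a+1)$ and assume $a\beta>1+\gamma$. Then $n^\gamma$ times the minimax MSE converges to an explicit multiple of $\operatorname{tr}(V_U^\gamma)$, whether or not this trace is finite (Proposition 7).

For Hilbert–Schmidt $R$ and polynomial eigenvalues, the optimal rate $n^{-\gamma}$ is known. Blanchard and Mücke (2018) treat a scalar response, and Li et al. (2024) and Meunier et al. (2024) a Hilbert-valued one, all with bounded regressors. Imaizumi and Kato (2018) obtain minimax rates for principal components under eigenvalue spacing conditions. Mollenhauer et al. (2022) analyze general spectral regularization. Yang and Shi (2024) allow a bounded $R$, but use only the total error variance, and their estimation bounds pass through a Hilbert–Schmidt condition of lower order.

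The idea of exploiting the response space also has precedents. Jin et al. (2023) vary the penalty along a known output basis. Brogat-Motte et al. (2022) relate the gain from reduced-rank regression to the spectra of signal and noise. Chen and Sanz-Alonso (2026) obtain rates that depend on the smoothness of the noise, for operators between Sobolev spaces. Exact constants go back to Pinsker (1980), and to Meister (2011) for functional regression with a scalar response. We are not aware of an earlier characterization for arbitrary spectra, or of the constant in Proposition 7.

Section 2 defines the estimator. Sections 3 and 4 give the upper and lower bounds. Section 5 treats polynomial eigenvalues, and shows that the rate printed in BCF's Proposition 2 needs a correction. Section 6 concludes, and the Appendix contains all proofs.

## 2. The model and estimator

### 2.1. The model

Let $\mathcal E$ and $\mathcal F$ be separable, infinite-dimensional real Hilbert spaces. The data $(y_t,z_t)$, $t=1,\dots,n$, are independent copies of $(Y,Z)\in\mathcal E\times\mathcal F$, where
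$$Y=\Pi Z+U.\tag{1}$$

Let $(\lambda_i,\varphi_i)$ be the positive eigenvalues and the eigenfunctions of $V_Z=E[Z\langle Z,\cdot\rangle]$. Let $(\sigma_k,\psi_k)$ be the eigenvalues and eigenfunctions of $V_U$. Eigenvalues are listed in nonincreasing order, with multiplicity. Put
$$\tau_K=\sum_{k>K}\sigma_k,\qquad N(\alpha)=\#\{i:\lambda_i>\alpha\}.$$

For a compact operator $A$, let $s_k(A)$ be its singular values and $[A]_K$ the sum of the first $K$ terms of its singular value decomposition. For a bounded $A$, let $\|A\|_{(K)}$ be the supremum of $\|AQ\|_{HS}$ over orthogonal projections $Q$ of rank at most $K$. This quantity is unchanged by taking adjoints. For compact $A$, its square is $\sum_{k\le K}s_k(A)^2$.

Fix $\beta>0$ and a sequence $\omega_1\ge\omega_2\ge\dots\ge0$ with $\omega_1>0$. Let $\Omega(K)=\sum_{k\le K}\omega_k$, extended to $[0,\infty)$ by linear interpolation. Then $\Omega$ is concave and $\Omega(0)=0$. The source class is
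$$\Theta=\big\{\Pi:\ \Pi^*=V_Z^{\beta/2}R,\ \ \|R\|_{(K)}^2\le\Omega(K)\text{ for all }K\big\}.\tag{2}$$

Two cases are of particular interest.

- The choice $\omega=(\rho^2,0,0,\dots)$ gives $\|R\|_{HS}\le\rho$, which is BCF's Assumption 4.
- The choice $\omega_k\equiv\rho^2$ gives $\|R\|_{op}\le\rho$. By the closed graph theorem, boundedness of $R$ corresponds to the condition $\sum_i\langle\Pi^*\psi,\varphi_i\rangle^2/\lambda_i^\beta<\infty$ for all $\psi$, which BCF display after that assumption.

### 2.2. The estimator

Write $\hat V_Z=n^{-1}\sum_tz_t\langle z_t,\cdot\rangle$ and $\hat C_{ZY}=n^{-1}\sum_tz_t\langle y_t,\cdot\rangle$, and define $\hat C_{ZU}$ in the same way. For $j\in\mathbb Z$, let $\alpha_j=2^{-j}$. Let $\hat P_j$ be the spectral projection of $\hat V_Z$ on the band $(\alpha_j/2,\alpha_j]$, and let $d_j$ be its rank. Least squares on this band gives
$$X_j=\hat V_Z^{-1}\hat P_j\hat C_{ZY}=\hat P_j\Pi^*+\xi_j,\qquad \xi_j=\hat V_Z^{-1}\hat P_j\hat C_{ZU}.\tag{3}$$

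Put $B_j(l)=(2\alpha_j)^\beta\Omega(l)$ and define
$$\hat K_j=\min\big\{K\ge0:\ \|X_j-[X_j]_K\|_{(l)}^2\le4B_j(l)\text{ for all }l\ge1\big\},\tag{4}$$
$$\hat\Pi^*=\sum_j\big(X_j-[X_j]_{\hat K_j}\big).\tag{5}$$

In each band, the *largest* singular components are deleted until the remainder is compatible with the source condition. Reduced-rank regression does the opposite. Here the noise may be concentrated in a few response directions, whereas (2) limits the signal that a few directions can carry. The stopping rule is in the spirit of Lepski (1990).

### 2.3. Computation of the estimator

Let $(\hat\lambda_i,e_i)$ be the positive eigenvalues and unit eigenvectors of the $n\times n$ matrix $(\langle z_t,z_{t'}\rangle/n)$. Set
$$\hat\varphi_i=(n\hat\lambda_i)^{-1/2}\sum_te_{it}z_t,\qquad w_i=(n\hat\lambda_i)^{-1/2}\sum_te_{it}y_t.$$
Then $X_j=\sum_i\hat\varphi_i\langle w_i,\cdot\rangle$, with $i$ ranging over band $j$. Its singular value decomposition is obtained from the $d_j\times d_j$ matrix $(\langle w_i,w_{i'}\rangle)$. The only inputs besides the data are $\beta$ and $\omega$.

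## 3. Rate of convergence of the MSE

As in BCF, let $\mathrm{MSE}=E\big(\|\hat\Pi-\Pi\|_{HS}^2\mid z_1,\dots,z_n\big)$.

**Assumption 1.** $Z$ is centered, and $V_Z$ is trace-class with infinite rank. Moreover, $E(U\mid Z)=0$ and $E(U\langle U,\cdot\rangle\mid Z)=V_U$, where $V_U\neq0$ is nonrandom and trace-class.

**Assumption 2.** $\Pi\in\Theta$, and $\sum_i\omega_i\lambda_i^\beta<\infty$.

**Assumption 3.** $\Delta=\hat V_Z-V_Z$ satisfies $\|\Delta\|_{HS}^2=O_p(1/n)$.

BCF state only that $U$ and $Z$ are uncorrelated, but their proof treats the noise term as conditionally centered. The series in Assumption 2 bounds $\|\Pi\|_{HS}^2$ on $\Theta$. Assumption 3 is taken from BCF and holds if $E\|Z\|^4<\infty$.

To define the rate, let $\Lambda_i=n^{-1}\sum_{r\le i}\lambda_r^{-1-\beta}$, with $\Lambda_0=0$, and put
$$M_i=\min_{0\le K\le i}\big\{\Omega(K)+\tau_K\Lambda_{i-K}\big\},\tag{6}$$
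$$r_n=\sum_{i\ge1}\big(\lambda_i^\beta-\lambda_{i+1}^\beta\big)M_i.\tag{7}$$

Informally, entry $(r,k)$ of $R$ is observed with variance $\sigma_k\lambda_r^{-1-\beta}/n$. Among the first $i$ rows, one may give up the $K$ noisiest rows and the $K$ noisiest columns, at a cost of order $\Omega(K)$, and estimate the other entries. Formula (6) selects the best $K$.

**Proposition 1.** *Under Assumptions 1 and 2, for every $n$,*
$$\mathrm{MSE}\le C(r_n+\varepsilon_n),\qquad
\varepsilon_n=\begin{cases}\sum_k\omega_ks_k(\Delta)^\beta,&\beta<2,\\ \omega_1\max(\lambda_1,\hat\lambda_1)^{\beta-2}\|\Delta\|_{HS}^2,&\beta\ge2,\end{cases}$$
*where $C$ depends only on $\beta$.*

**Remark 3.1.** Under Assumption 3, $\varepsilon_n=O_p(1/n)$ if $\beta\ge2$. If $\beta<2$ and $\sum_k\omega_k^{2/(2-\beta)}<\infty$, Hölder's inequality gives $\varepsilon_n=O_p(n^{-\beta/2})$.

**Remark 3.2.** For the class $\|R\|_{HS}\le\rho$, we have $M_i=\min(\rho^2,\tau_0\Lambda_i)$. Hence
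$$r_n\le\inf_{\alpha>0}\Big\{\rho^2\alpha^\beta+\frac{\operatorname{tr}V_U}{n}\sum_{\lambda_i>\alpha}\lambda_i^{-1}\Big\}.$$
The usual trade-off is recovered, without saturation at $\beta=2$.

For small $\beta$, the following assumption gives better control of the error due to estimating $V_Z$.

**Assumption 3′.** There are constants $\kappa\ge1$ and $H\ge2$ such that:

(i) $E\langle Z,f\rangle^4\le\kappa\langle V_Zf,f\rangle^2$ for all $f\in\mathcal F$;

(ii) $\sum_{\lambda_i\le\alpha}\lambda_i\le H\alpha\{N(\alpha)-N(H\alpha)\}$ for $0<\alpha<\lambda_1$.

Gaussian regressors satisfy (i). Condition (ii) holds if $\lambda_i\asymp i^{-a}$ with $a>1$, or if $\lambda_i\asymp e^{-ci}$. It allows multiple eigenvalues.

**Proposition 2.** *Under Assumptions 1, 2 and 3′, for every $n$,*
$$E\|\hat\Pi-\Pi\|_{HS}^2\le C\Big(r_n+\delta_n+\frac{\operatorname{tr}V_Z\operatorname{tr}V_U}{n\lambda_1^2}\Big),$$
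*where $C$ depends only on $(\beta,\kappa,H)$ and*
$$\delta_n=\sum_{i\ge1}\big(\lambda_i^\beta-\lambda_{i+1}^\beta\big)\min(1,i/n)\,\Omega(i).$$

Both propositions use only second moments of $U$. Their proofs also cover $V_U=0$.

## 4. Optimality of the rate

Fix the law of $(Z,U)$ and let
$$\mathcal M_n=\inf_{\bar\Pi}\sup_{\Pi\in\Theta}E\|\bar\Pi-\Pi\|_{HS}^2.$$
The infimum is over all estimators, including those that use this law.

**Assumption 4.** $U$ is Gaussian and independent of $Z$.

**Proposition 3.** *Under Assumptions 1, 2 and 4, there is a universal constant $c>0$ such that, for every $n$,*
$$\mathcal M_n\ge\max\big\{c\,r_n,\ \tfrac12\lambda_{2n}^\beta\Omega(2n)\big\}.$$
*Moreover, for each $\eta\in(0,1)$ there is $c_\eta>0$, depending only on $\eta$, such that with probability at least $1-\eta$ every estimator has $\sup_\Theta\mathrm{MSE}\ge c_\eta r_n$.*

Combining the bounds gives the main result.

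**Theorem 4.** *Let Assumptions 1 and 2 hold.*

*(a) If $\beta\ge2$ and Assumption 3 holds, then $\sup_\Theta\mathrm{MSE}=O_p(r_n)$.*

*(b) Let $\beta>0$. If Assumption 3′ holds and, for some $S\ge1$,*
$$\omega_k\lambda_k^{1+\beta}\le S\sigma_k\quad\text{for all }k,\tag{8}$$
*then $\sup_\Theta E\|\hat\Pi-\Pi\|_{HS}^2=O(r_n)$.*

*Under Assumption 4, no estimator improves on the order $r_n$ in either case.*

**Remark 4.1.** Condition (8) bounds the signal-to-noise ratio. It holds automatically for the class $\|R\|_{HS}\le\rho$, since it then concerns only $k=1$.

## 5. Case of polynomially decaying eigenvalues

Throughout this section, $\lambda_i\asymp i^{-a}$ with $a>1$, and $\gamma=a\beta/(a\beta+a+1)$.

### 5.1. Explicit rates

Let $\Omega(K)=\rho^2K^{1-u}$ for integers $K\ge1$, where $0\le u\le1$. The value $u=1$ gives the Hilbert–Schmidt ball and $u=0$ gives the operator-norm ball.

**Proposition 5.** *Let Assumptions 1 and 3′(i) hold, and let $\sigma_k\asymp k^{-b}$ with $b>1$. Suppose that $g=a\beta+u-1>0$, and put $\theta=(1-u)/(b-u)$. Then $\sup_\Theta E\|\hat\Pi-\Pi\|_{HS}^2$ is at most a constant times*
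$$n^{-g}+\begin{cases}n^{-\gamma},&\theta<\gamma,\\ n^{-\gamma}\log n,&\theta=\gamma,\\ n^{-g/(g+a+2-b)},&\theta>\gamma.\end{cases}$$
*Under Assumption 4, this is also the order of $\mathcal M_n$.*

Thus, when $\theta<\gamma\le g$, enlarging the Hilbert–Schmidt class leaves the rate unchanged.

### 5.2. Comparison with Tikhonov regularization

Say that an estimator has *common weights* if it equals $\sum_ty_t\langle h_t,\cdot\rangle$, where the $h_t\in\mathcal F$ depend on the data only through the regressors. This covers Tikhonov regularization, spectral cut-off and Landweber iteration, even when they are tuned with knowledge of $\Pi$.

**Proposition 6.** *Let Assumption 1 hold. Let $\Pi=\sum_i\pi_if_i\langle\varphi_i,\cdot\rangle$, where $(f_i)$ is orthonormal and $\pi_i^2\asymp i^{-1-g}$ with $g>0$. For each $\eta\in(0,1)$ there is $c>0$ such that, with probability at least $1-\eta$, every estimator with common weights has*
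$$\mathrm{MSE}\ge c\,n^{-g/(g+a+1)}.$$

**Remark 5.1.** For large $\rho$, this operator lies in the class of Proposition 5 with $u=0$ and $a\beta=g+1$. Every exponent in Proposition 5 is then strictly larger than $g/(g+a+1)$. The operator also satisfies BCF's source condition for every order below $g/a$.

**Remark 5.2.** Let $Z$ and $U$ be independent Brownian motions on $[0,1]$, and let $\Pi=V_Z$. Here $a=b=\beta=2$, $R=I$ and $g=3$. Estimator (5) has MSE of order at most $n^{-4/7}$, while common weights cannot improve on $n^{-1/2}$.

This example also shows that BCF's Proposition 2 does not hold as printed. Its assumptions are met with source order $5/4$, for which it gives Tikhonov regularization the rate $n^{-5/9}$. Its proof bounds $\operatorname{tr}[(\alpha I+\hat V_Z)^{-2}\hat V_Z]$ by $C/\alpha$, which omits the number of eigenvalues of order $\alpha$.

### 5.3. The exact constant

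**Proposition 7.** *Let Assumptions 1, 3′(i) and 4 hold, and let $\Theta$ be the class $\|R\|_{op}\le\rho$. Suppose that $i^a\lambda_i\to\ell\in(0,\infty)$ and $a\beta>1+\gamma$. Then, for every error spectrum,*
$$\lim_{n\to\infty}n^\gamma\mathcal M_n=C_*\,\rho^{2(1-\gamma)}\operatorname{tr}(V_U^\gamma)\in(0,\infty],\qquad
C_*=\frac1{1-\gamma}\Big(\frac{\gamma\,\ell^{1/a}}{a\beta+2a+2}\Big)^{\gamma}.$$

**Remark 5.3.** Under these conditions, the scalar-response rate $n^{-\gamma}$ is attainable if and only if $V_U^\gamma$ is trace-class. If $1<a\beta<1+\gamma$, the second term in Proposition 3 rules out that rate for every $V_U$. Unlike (5), the estimator used to reach the exact constant requires $V_Z$ and $V_U$.

## 6. Conclusion

Under the conditions of Theorem 4, formula (7) describes how the regressor spectrum, the error spectrum and the source condition jointly determine the optimal MSE. Three questions are not settled here:

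- adaptation to unknown $\beta$ and $\omega$;
- the minimax risk for $\beta<2$ and completely arbitrary spectra;
- attainment of the exact constant with unknown covariance operators.

## Appendix. Proofs

Write $V=V_Z$ and $\hat V=\hat V_Z$. Let $P_{\le\alpha}$ and $\hat P_{\le\alpha}$ be their spectral projections on $[0,\alpha]$, and let $P_{>\alpha}=I-P_{\le\alpha}$. Put $T_K(A)=\|A-[A]_K\|_{HS}^2$.

We use two elementary facts. First, if $(L_i)$ is nondecreasing with $L_0=0$, and $c>0$, then
$$c^\beta(1-2^{-\beta})\sum_j\alpha_j^\beta L_{N(c\alpha_j)}\le\int_0^\infty L_{N(\alpha)}\,\beta\alpha^{\beta-1}d\alpha=\sum_i(\lambda_i^\beta-\lambda_{i+1}^\beta)L_i.\tag{A.1}$$
This applies to $M_i$, which is nondecreasing by (6), and to $\min(1,i/n)\Omega(i)$.

Second, for compact $D$ and $R$ as in (2),
$$\|DR\|_{HS}^2\le\sum_k\omega_ks_k(D)^2.\tag{A.2}$$
Indeed, the left side is $\sum_ks_k(D)^2\|R^*f_k\|^2$, where $f_k$ are the right singular vectors of $D$. Since $\sum_{k\le K}\|R^*f_k\|^2\le\Omega(K)$, summation by parts gives (A.2).

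### Proof of Proposition 1

We begin with a deterministic lemma.

**Lemma 8.** *Let $B$ be a positive multiple of $\Omega$. Let $X=A+\xi$, where $A$ and $\xi$ have finite rank and $\|A\|_{(l)}^2\le B(l)$ for all $l$. Define $\hat K$ from $X$ and $B$ as in (4). Then, for every $K\ge0$,*
$$\|X-[X]_{\hat K}-A\|_{HS}^2\le50\{B(K)+T_K(\xi)\}.$$

*Proof.* Put $e=T_K(\xi)^{1/2}$ and $W=X-[\xi]_K$. Then $\|W\|_{(l)}\le\sqrt{B(l)}+e$ for all $l$.

The first step is the usual reduced-rank argument, as in Bunea et al. (2011), with signal and noise exchanged. The operator $D=[X]_K-[\xi]_K$ has rank at most $2K$. Since $[X]_K$ is a best rank-$K$ approximation of $X$, we have $\|W-D\|_{HS}\le\|W\|_{HS}$. Hence
$$\|D\|_{HS}^2\le2\langle W,D\rangle_{HS}\le2\|W\|_{(2K)}\|D\|_{HS}.$$
As $X-[X]_K-A=\xi-[\xi]_K-D$, it follows that
$$\|X-[X]_K-A\|_{HS}\le2\sqrt{2B(K)}+3e.\tag{A.3}$$

It remains to bound $\delta=\|[X]_K-[X]_{\hat K}\|_{HS}$. If $\hat K\le K$, then (4) gives $\delta\le2\sqrt{B(K)}$.

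Suppose that $\hat K=K+m$ with $m\ge1$, and write $s_k=s_k(X)$. Weyl's inequality gives $s_{K+k}\le s_k(W)$, so
$$\Big(\sum_{k\le l}s_{K+k}^2\Big)^{1/2}\le\sqrt{B(l)}+e\quad\text{for all }l.\tag{A.4}$$
By minimality of $\hat K$, some $l\ge1$ satisfies $\sum_{k=0}^{l-1}s_{\hat K+k}^2>4B(l)$. For $l'=\max(l,m)$, we claim that $\sum_{k\le l'}s_{K+k}^2>4B(l')$.

If $l'=l$, the claim follows from monotonicity of $s_k$. If $l'=m$, the sum is at least $ms_{\hat K}^2>4mB(l)/l\ge4B(m)$, by concavity.

Now (A.4) gives $\sqrt{B(l')}<e$, and then $\delta\le2e$. In both cases, (A.3) shows that the total error is at most $5(\sqrt{B(K)}+e)$. ∎

**Step 1: a conditional bound.** For real $d\ge0$, let
$$F_j(d)=\min\Big\{\alpha_j^\beta\Omega(d),\ \inf_{K\ge0}\Big[\alpha_j^\beta\Omega(K)+\frac{d\,\tau_K}{n\alpha_j}\Big]\Big\}.$$
This function is concave, nondecreasing and zero at zero. It is therefore subadditive.

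By Assumption 1,
$$E(\|\xi_j\psi_k\|^2\mid z_1,\dots,z_n)=\sigma_k\operatorname{tr}(\hat V^{-1}\hat P_j)/n.$$
So the conditional mean of $T_K(\xi_j)$ is at most $2d_j\tau_K/(n\alpha_j)$. Also $T_{d_j}(\xi_j)=0$.

Let $\tilde\Pi$ depend on the data only through the regressors. Suppose that $\tilde\Pi^*=\sum_j\hat P_j\tilde\Pi^*$ and that $\|\hat P_j\tilde\Pi^*\|_{(l)}^2\le B_j(l)$ for all $j$ and $l$. Apply Lemma 8 with $A=\hat P_j\tilde\Pi^*$ and noise $\xi_j+D_j$, where $D_j=\hat P_j(\Pi-\tilde\Pi)^*$. We have $T_K(\xi_j+D_j)\le2T_K(\xi_j)+2\|D_j\|_{HS}^2$, and the bands are orthogonal. Therefore
$$\mathrm{MSE}\le C\sum_jF_j(d_j)+C\|\Pi-\tilde\Pi\|_{HS}^2.\tag{A.5}$$

**Step 2: comparison with $r_n$.** For constants $0<c_1<c_2$, we claim that
$$\sum_jF_j\big(N(c_1\alpha_j)-N(c_2\alpha_j)\big)\le C(\beta,c_1,c_2)\,r_n.\tag{A.6}$$
Let $i=N(c_1\alpha_j)$ and $d=i-N(c_2\alpha_j)$, and let $K$ attain the minimum in (6).

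If $K\ge d/2$, then $\Omega(d)\le2\Omega(K)\le2M_i$. Otherwise, at least $d/2$ indices $r\le i-K$ have $\lambda_r\le c_2\alpha_j$, so that $\Lambda_{i-K}\ge d/\{2n(c_2\alpha_j)^{1+\beta}\}$. In both cases $F_j(d)\le C\alpha_j^\beta M_i$. Now (A.1) gives (A.6).

**Step 3: the sample eigenvalues.** Let $k_j=\#\{k:s_k(\Delta)>\alpha_j/4\}$. Then $\Delta$ is the sum of two self-adjoint operators, one of rank $k_j$ and one of norm at most $\alpha_j/4$. Weyl's inequalities give
$$d_j\le N(\alpha_j/4)-N(2\alpha_j)+2k_j.$$
By subadditivity and (A.6),
$$\sum_jF_j(d_j)\le Cr_n+2\sum_k\omega_k\sum_{\alpha_j<4s_k(\Delta)}\alpha_j^\beta\le Cr_n+C\sum_k\omega_ks_k(\Delta)^\beta.$$
The last sum is at most $\varepsilon_n$. For $\beta\ge2$, this uses $\|\Delta\|_{op}\le\max(\lambda_1,\hat\lambda_1)$.

**Step 4: the source condition.** Take $\tilde\Pi^*=\hat V^{\beta/2}R$, which meets the requirements of Step 1. Let $D=V^{\beta/2}-\hat V^{\beta/2}$, so that $(\Pi-\tilde\Pi)^*=DR$.

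For $\beta<2$, we use the inequality of Birman et al. (1975); see also Ando (1988). It states that, for positive compact operators $A,A'$ and $0<p\le1$,
$$\sum_{k\le K}s_k(A^p-A'^p)\le\sum_{k\le K}s_k(A-A')^p\quad\text{for all }K.$$
Weak majorization is preserved by squaring. Summation by parts and (A.2) then give $\|DR\|_{HS}^2\le\varepsilon_n$.

For $\beta\ge2$, expand $D$ and $\Delta$ between complete eigenbases of $\hat V$ and $V$. The mean value theorem, applied entry by entry, gives
$$\|D\|_{HS}\le\tfrac\beta2\max(\lambda_1,\hat\lambda_1)^{\beta/2-1}\|\Delta\|_{HS}.$$
Hence $\|DR\|_{HS}^2\le C\varepsilon_n$. Substitution in (A.5) completes the proof. ∎

### Proof of Proposition 2

Let $\mathcal N(\alpha)=\operatorname{tr}[V(V+\alpha I)^{-1}]$. Assumption 3′(ii) gives
$$\mathcal N(\alpha)\le(1+H)N(\alpha)\quad\text{for }\alpha<\lambda_1.\tag{A.7}$$
Assumption 3′(i) and the Cauchy–Schwarz inequality, applied coordinatewise, give
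$$E\|AZ\|^2\|A'Z\|^2\le\kappa\,E\|AZ\|^2\,E\|A'Z\|^2\tag{A.8}$$
for bounded linear maps $A$ and $A'$.

Let $\bar\alpha$ be the smallest $\alpha_j$ with $\mathcal N(\alpha_j)\le n/(512\kappa)$. Let $\mathcal A$ be the event $V\preceq2\hat V+\bar\alpha I$.

**Lemma 9.** *We have $\Pr(\mathcal A^c)\le\exp\{-n/(128\kappa^2)\}$. For $\alpha\ge\bar\alpha$ and nonrandom $f$ in the range of $P_{>2\alpha}$,*
$$E\big[\|\hat P_{\le\alpha}f\|^21_{\mathcal A}\big]\le16\kappa\,\frac{\alpha\mathcal N(\alpha)}n\,\|V^{-1/2}f\|^2.$$

*Proof.* The first claim follows from a truncation argument of the kind used by Koltchinskii and Mendelson (2015). Let $\chi(x)=\min(x^2,2\kappa)$, and consider vectors $h$ with $\langle(V+\bar\alpha I)h,h\rangle=1$. Since $x^2-\chi(x)\le x^4/(8\kappa)$,
$$E\chi(\langle Z,h\rangle)\ge\langle Vh,h\rangle-1/8.$$
Let $\Gamma$ be the supremum over these $h$ of $E\chi(\langle Z,h\rangle)-n^{-1}\sum_t\chi(\langle z_t,h\rangle)$. The function $\chi$ is $2\sqrt{2\kappa}$-Lipschitz. Symmetrization and contraction therefore give
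$$E\Gamma\le4\sqrt{2\kappa\mathcal N(\bar\alpha)/n}\le1/4.$$
By the bounded differences inequality, $\Gamma\le3/8$ except with probability at most $\exp\{-n/(128\kappa^2)\}$. In that case $\langle\hat Vh,h\rangle\ge\langle Vh,h\rangle-1/2$ for all these $h$, which is the event $\mathcal A$.

The second claim uses a series argument of Davis–Kahan type (Bhatia, 1997, Chapter VII). Write $\hat P=\hat P_{\le\alpha}$. Iterating the identity $\hat Pf=\hat V\hat PV^{-1}f-\hat P\Delta V^{-1}f$ gives
$$\hat Pf=-\sum_{m\ge0}(\hat V\hat P)^m\hat P\Delta V^{-m-1}f,$$
because the remainder after $m$ steps has norm at most $2^{-m}\|f\|$.

We have $\|\hat V\hat P\|_{op}\le\alpha$. On $\mathcal A$, we also have $\|\hat P(V+\alpha I)^{1/2}\|_{op}\le2\sqrt\alpha$. By (A.8), for nonrandom $h$,
$$E\|(V+\alpha I)^{-1/2}\Delta h\|^2\le\kappa\mathcal N(\alpha)\|V^{1/2}h\|^2/n.$$
Finally, $\alpha^m\|V^{-m-1/2}f\|\le2^{-m}\|V^{-1/2}f\|$. Minkowski's inequality, applied to the series, gives the claim. ∎

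Apply (A.5) with
$$\tilde\Pi^*=1_{\mathcal A}\sum_{\alpha_j>\bar\alpha}\hat P_jP_{\le2\alpha_j}\Pi^*,$$
which meets the requirements of Step 1 by (2). Write $N_j=N(\alpha_j)$.

**The approximation term.** By (A.2), $\|\Pi\|_{HS}^2\le n\delta_n$. The event $\mathcal A^c$ therefore contributes at most $C\delta_n$ to $E\|\Pi-\tilde\Pi\|_{HS}^2$. On $\mathcal A$,
$$\|\Pi-\tilde\Pi\|_{HS}^2\le2\|P_{\le2\bar\alpha}\Pi^*\|_{HS}^2+2\sum_{\alpha_j\ge\bar\alpha}\|\hat P_{\le\alpha_j}P_{>2\alpha_j}\Pi^*\|_{HS}^2.$$
Apply Lemma 9 along an orthonormal basis of $\mathcal E$. The expectation over $\mathcal A$ is at most $\sum_ic_i\|\Pi\varphi_i\|^2$, where $c_i=2$ if $\lambda_i\le2\bar\alpha$, and otherwise
$$c_i=\frac{32\kappa}{n\lambda_i}\sum_{\alpha_j<\lambda_i}\alpha_j\mathcal N(\alpha_j)\le\frac C{n\lambda_i}\sum_r\min(\lambda_r,\lambda_i)\le\frac{C\mathcal N(\lambda_i)}n.$$
The first inequality uses (A.7).

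If $\lambda_i\le2\bar\alpha$, then $\mathcal N(\lambda_i)\ge\mathcal N(\bar\alpha/2)/4>n/(2048\kappa)$. Otherwise $\mathcal N(\lambda_i)\le n$. So $c_i\le C\min\{1,\mathcal N(\lambda_i)/n\}$ in both cases. Group the indices according to $\lambda_i\in(\alpha_j,2\alpha_j]$. By (2), (A.7) and (A.1),
$$\sum_ic_i\|\Pi\varphi_i\|^2\le C\sum_j\alpha_j^\beta\min(1,N_j/n)\Omega(N_j)\le C\delta_n.$$

**The band terms.** For bands with $3\alpha_j\ge\lambda_1$, use
$$F_j(d_j)\le\frac{d_j\tau_0}{n\alpha_j}\le\frac{2\tau_0\operatorname{tr}(\hat P_j\hat V)}{n\alpha_j^2}.$$
Their total expectation is at most $18\tau_0\operatorname{tr}V/(n\lambda_1^2)$.

Now let $3\alpha_j<\lambda_1$. Ky Fan's principle gives
$$\sum_{i>N(\alpha)}\hat\lambda_i\le\operatorname{tr}(P_{\le\alpha}\hat V).\tag{A.9}$$
Suppose that $\alpha_j\ge\bar\alpha$ and that $\mathcal A$ holds. Then $\lambda_i>3\alpha_j$ implies $\hat\lambda_i>\alpha_j$, so (A.9) gives $d_j\le2\operatorname{tr}(P_{\le3\alpha_j}\hat V)/\alpha_j$. By Assumption 3′(ii),
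$$E[d_j1_{\mathcal A}]\le6H\{N(3\alpha_j)-N(3H\alpha_j)\}.$$
Jensen's inequality and (A.6) bound the sum of these $E[F_j(d_j)1_{\mathcal A}]$ by $Cr_n$.

For the remaining contributions, use $F_j(d_j)\le\alpha_j^\beta\Omega(N_j)(1+d_j/N_j)$. By (A.9), $d_j\le N_j+2\operatorname{tr}(P_{\le\alpha_j}\hat V)/\alpha_j$. So $Ed_j^2\le CN_j^2$, by (A.8) and Assumption 3′(ii). There are two cases.

- If $\alpha_j<\bar\alpha$, then $EF_j(d_j)\le C\alpha_j^\beta\Omega(N_j)$, and $N_j\ge n/C$ by (A.7).
- If $\alpha_j\ge\bar\alpha$, then $E[F_j(d_j)1_{\mathcal A^c}]\le C\alpha_j^\beta\Omega(N_j)/n$, by the Cauchy–Schwarz inequality and Lemma 9.

Each bound is at most $C\alpha_j^\beta\min(1,N_j/n)\Omega(N_j)$. By (A.1), their sum is at most $C\delta_n$. ∎

### Proof of Proposition 3

**Lemma 10.** *Let Assumptions 1 and 4 hold. Draw $\Pi^*=\sum_{r,k}\vartheta_{rk}\varphi_r\langle\psi_k,\cdot\rangle$ with independent $\vartheta_{rk}\sim N(0,v_{rk})$. Suppose that finitely many $v_{rk}$ are nonzero, all in columns with $\sigma_k>0$. Let $p_0=\Pr(\Pi\notin\Theta)$, and let $\hat T$ be the total posterior variance. Then $\hat T$ depends only on the regressors, and*
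$$\hat T\le\sum_{r,k}v_{rk},\qquad E\hat T\ge\sum_{r,k}\frac{v_{rk}}{1+n\lambda_rv_{rk}/\sigma_k}.$$
*Every estimator has $\sup_\Theta\mathrm{MSE}\ge(1-\sqrt{3p_0})\hat T$. Also $\mathcal M_n\ge(1-\sqrt{3p_0})E\hat T$.*

*Proof.* The columns are independent and Gaussian under the posterior. On its support, column $k$ has posterior covariance $(W_k^{-1}+n\hat V_k/\sigma_k)^{-1}$. Here $W_k=\operatorname{diag}(v_{rk})$ and $\hat V_k$ is the corresponding submatrix of $\hat V$. This gives the upper bound on $\hat T$. The lower bound on $E\hat T$ follows from convexity of the trace of the inverse.

Let $L$ be the squared error of an estimator, and let $E'$ and $\Pr'$ refer to the posterior. Then $E'L\ge\hat T$. Since $L$ is a sum of squares of Gaussian variables, $E'L^2\le3(E'L)^2$. The Cauchy–Schwarz inequality gives
$$E'[L1_{\{\Pi\in\Theta\}}]\ge\hat T\big(1-\sqrt{3\Pr{}'(\Pi\notin\Theta)}\big).$$
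Average over the responses given the regressors, using Jensen's inequality. The prior integral of the conditional MSE over $\Theta$ is then at least $(1-\sqrt{3p_0})\hat T$. Both conclusions follow. ∎

We also use Theorem 1.1 of Latała et al. (2018), applied to the symmetric dilation of a rectangular matrix. It gives a universal constant $C$ such that every finite matrix $G$ with independent centered Gaussian entries satisfies
$$E\|G\|_{op}\le C\,E\max\{\text{Euclidean norms of the rows and columns of }G\}.\tag{A.10}$$

**Step 1: levels.** Note that $M_1>0$ and $r_n\le\sum_i\omega_i\lambda_i^\beta<\infty$. Set $i_0=0$, $i_1=1$ and $m_l=M_{i_l}$. Let $i_{l+1}$ be the first $i$ with $M_i\ge8m_l$, if there is one. By (7), $r_n\le8\sum_l\lambda_{i_l}^\beta m_l$. Keep a finite initial set of levels for which
$$\sum_l\lambda_{i_l}^\beta m_l\ge r_n/9.\tag{A.11}$$

**Step 2: weights at one level.** Write $i=i_l$ and $m=m_l$. Let $\nu=\nu_l$ be the smallest integer with $\Omega(\nu)>m/2$. Then $1\le\nu\le i$. With $K=\nu-1$, formula (6) gives $\tau_K\Lambda_{i-K}\ge m/2$.

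Let $\mu_r=\lambda_r^{-1-\beta}/n$. Define probability vectors
$$p_r\propto\min(\mu_r,\mu_{i-K})\quad(r\le i),\qquad q_k\propto\min(\sigma_k,\sigma_\nu)\quad(k\ge1).$$
The normalizing sums are at least $\Lambda_{i-K}$ and $\tau_K$. Each vector takes its maximum at least $\nu$ times, and $q$ is nonincreasing. Hence
$$p_r\le1/\nu,\qquad q_k\le\min(1/\nu,1/k),\qquad mp_rq_k\le2\mu_r\sigma_k.\tag{A.12}$$

At most half the mass of $p$ lies on rows $r\le i'=i_{l-1}$. To see this, let $K'$ attain the minimum in $M_{i'}$. Since $M_{i'}\le m/8$, we have $K'<\nu$, and concavity gives $mK'/\nu\le2\Omega(K')$. Separate the last $K'$ of these rows and the first $K'$ columns. By (A.12),
$$m\sum_{r\le i'}p_r=\sum_{r\le i'}\sum_kmp_rq_k\le\frac{2mK'}\nu+2\tau_{K'}\Lambda_{i'-K'}\le4M_{i'}\le\frac m2.$$

Define block $l$ by the rows $i_{l-1}<r\le i_l$ and the columns $\nu/2<k\le\bar k$. The columns $k\le\nu/2$ have $q$-mass at most $1/2$. We can thus choose a finite $\bar k$ for which the block has mass $\sum p_rq_k\ge1/8$.

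**Step 3: the prior.** Let the matrices $G_l$ be independent, with independent $N(0,\nu_lp_rq_k)$ entries on block $l$ and zeros elsewhere. Their row supports are disjoint. For a small $\epsilon>0$, set
$$R=\sqrt\epsilon\sum_l\sqrt{m_l/\nu_l}\,G_l,\qquad\Pi^*=V^{\beta/2}R,$$
in the bases $(\varphi_r)$ and $(\psi_k)$. By (A.11) and (A.12), the variances of the entries of $\Pi^*$ satisfy
$$v_{rk}\le\frac{2\epsilon\sigma_k}{n\lambda_r},\qquad T:=\sum_{r,k}v_{rk}\ge\frac{\epsilon r_n}{72}.\tag{A.13}$$

**Step 4: the prior mass of $\Theta$.** If $\nu_l\ge2$, then
$$\Omega(\nu_{l+1})>4m_l\ge8\Omega(\nu_l-1)\ge4\Omega(\nu_l),$$
so $\nu_{l+1}>4\nu_l$. Let $G=\sum_{\nu_l\ge2}G_l$. By (A.12), each squared row norm of $G$ has mean at most $1$. The squared norm of column $k$ has mean at most $k^{-1}\sum_{2\le\nu_l<2k}\nu_l\le8/3$.

A sum of squares of independent $N(0,w_s)$ variables has fourth central moment at most $60(\sum_sw_s^2)^2$. At level $l$, both $p$ and $q$ have sum of squares at most $\nu_l^{-1}$ and sum of fourth powers at most $\nu_l^{-3}$. The fourth central moments of all the squared row and column norms of $G$ therefore add up to at most
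$$60\Big\{\sum_{\nu_l\ge2}\nu_l^{-1}+\Big(\sum_{\nu_l\ge2}\nu_l^{-1/2}\Big)^2\Big\}\le C.$$
For the columns, this uses Minkowski's inequality over $l$. It follows from (A.10) that $E\|G\|_{op}\le C$.

The variable $\zeta_l=\|G_l\|_{HS}^2/\nu_l$ has mean at most $1$ and variance at most $2/\nu_l^2$. Moreover, for $K\ge1$,
$$\sum_{\nu_l\le K}m_l\le\tfrac{16}7\Omega(K),\qquad\max_{\nu_l>K}\frac{m_l}{\nu_l}\le\frac{2\Omega(K)}K.$$
Consequently,
$$\zeta=\omega_1^{-1}\sum_{\nu_l=1}m_l\zeta_l+\max_{\nu_l\ge2}\zeta_l+\|G\|_{op}^2$$
satisfies $E\sqrt\zeta\le C$, with empty maxima read as zero. Since the row supports are disjoint, for every $K\ge1$,
$$\|R\|_{(K)}^2\le\epsilon\sum_{\nu_l\le K}m_l\zeta_l+\epsilon K\|G\|_{op}^2\max_{\nu_l>K}\frac{m_l}{\nu_l}\le3\epsilon\zeta\,\Omega(K).$$
Markov's inequality gives $p_0\le C\sqrt\epsilon$, with $C$ universal.

**Step 5: conclusion.** Choose $\epsilon\le\eta/4$ so small that $p_0\le1/12$. Lemma 10 and (A.13) give $\hat T\le T$ and $E(T-\hat T)\le2\epsilon T$. Hence $\hat T\ge T/2$ with probability at least $1-\eta$. On that event, every estimator has $\sup_\Theta\mathrm{MSE}\ge T/4$. Taking $\eta=1/2$, Lemma 10 also gives $\mathcal M_n\ge T/4\ge cr_n$.

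For the other lower bound, let $\mathcal F_0$ be the span of $\varphi_1,\dots,\varphi_{2n}$. Let $O$ be a uniformly distributed isometry from a fixed $2n$-dimensional subspace of $\mathcal E$ onto $\mathcal F_0$, extended by zero. Put
$$\Pi^*=\{\lambda_{2n}^\beta\Omega(2n)/(2n)\}^{1/2}\,O.$$
By concavity of $\Omega$, $\Pi\in\Theta$.

Let $Q$ project on the part of $\mathcal F_0$ orthogonal to all the $z_t$. Its rank is at least $n$. Given the regressors, $\Pi^*$ and $(I-2Q)\Pi^*$ have the same law and produce the same responses. For any estimator, the average of the two squared errors is at least $\|Q\Pi^*\|_{HS}^2\ge\lambda_{2n}^\beta\Omega(2n)/2$. ∎

### Proof of Theorem 4

Since $M_i$ is nondecreasing,
$$r_n\ge\lambda_1^\beta M_1=\min\{\omega_1\lambda_1^\beta,\ \tau_0/(n\lambda_1)\}.$$
Thus $1/n=O(r_n)$. Part (a) follows from Proposition 1, because $\varepsilon_n$ does not depend on $\Pi$.

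For part (b), let $K$ attain the minimum in (6). If $K\ge i/4$, then $M_i\ge\Omega(i)/4$. Otherwise, for $K<k\le\lceil i/2\rceil$, condition (8) gives
$$\sigma_k\Lambda_{i-K}\ge\frac{\sigma_k(i-K-k+1)}{n\lambda_k^{1+\beta}}\ge\frac{\omega_k\,i}{4Sn}.$$
Hence $M_i\ge\min\{1,i/(4Sn)\}\,\Omega(\lceil i/2\rceil)$.

In both cases $M_i\ge\min(1,i/n)\Omega(i)/(8S)$. So $\delta_n\le8Sr_n$, and Proposition 2 gives (b). Optimality follows from Proposition 3. ∎

### Proof of Proposition 5

Put $p=a\beta+a+1$, so that $\Lambda_i\asymp i^p/n$. If $K\le i/2$, then $\Lambda_{i-K}\asymp\Lambda_i$. If $K>i/2$, then $\Omega(K)\ge\Omega(i)/2$. Also $\inf_K\{\Omega(K)+x\tau_K\}\asymp\min(x,x^\theta)$ for $x>0$. Therefore
$$M_i\asymp\min(i^{1-u},\Lambda_i,\Lambda_i^\theta).$$
Since $N(\alpha)\asymp\alpha^{-1/a}$ for $\alpha<\lambda_1$, the integral in (A.1) gives
$$r_n\asymp\int_1^\infty x^{-a\beta}\min\big\{x^{1-u},\ x^p/n,\ (x^p/n)^\theta\big\}\frac{dx}x.$$

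The range $x\le x_1=n^{1/p}$ contributes a term of order $n^{-\gamma}$. If $\theta<\gamma$, the third entry of the minimum bounds the rest by the same order.

If $\theta\ge\gamma$, then $u<1$ and $b-u\le(1-u)/\gamma<p$. Let $x_2=n^{1/(p+u-b)}$, and note that $p+u-b=g+a+2-b$. On $[x_1,x_2]$ the integrand with respect to $dx/x$ is $n^{-\theta}x^{p(\theta-\gamma)}$. Beyond $x_2$ it is $x^{-g}$. The integral is thus of order $n^{-\gamma}\log n$ if $\theta=\gamma$, and of order $x_2^{-g}$ if $\theta>\gamma$.

In the same way,
$$\delta_n\asymp\int_1^\infty x^{-g}\min(1,x/n)\frac{dx}x\le C\big(n^{-g}+n^{-1}\log n\big).\tag{A.14}$$
Finally, $\lambda_{2n}^\beta\Omega(2n)\asymp n^{-g}$. Propositions 2 and 3 give the result. ∎

### Proof of Proposition 6

Let $\bar\Pi=\sum_ty_t\langle h_t,\cdot\rangle$. Put $c_i=\sum_t\langle h_t,\varphi_i\rangle\langle z_t,\varphi_i\rangle$ and $\hat v_i=\langle\hat V\varphi_i,\varphi_i\rangle$.

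The conditional bias of $\bar\Pi\varphi_i$ has component $\pi_i(c_i-1)$ along $f_i$. Its conditional variance is $\tau_0\sum_t\langle h_t,\varphi_i\rangle^2$. By the Cauchy–Schwarz inequality, $c_i^2\le n\hat v_i\sum_t\langle h_t,\varphi_i\rangle^2$. Minimizing over $c_i$ gives, for every $J$,
$$\mathrm{MSE}\ge\sum_i\frac{\pi_i^2}{1+n\pi_i^2\hat v_i/\tau_0}\ge\sum_{i>J}\pi_i^2-\frac n{\tau_0}\sum_{i>J}\pi_i^4\hat v_i.$$
Choose $J\asymp n^{1/(g+a+1)}$ so that $n\pi_i^2\lambda_i/\tau_0\le\eta/2$ for $i>J$. By Markov's inequality, with probability at least $1-\eta$ the right side is at least $\frac12\sum_{i>J}\pi_i^2\asymp J^{-g}$. ∎

### Proof of Proposition 7

**Step 1: Pinsker's weights.** For $\sigma>0$, define
$$h_i=\big(1-(\alpha/\lambda_i)^{\beta/2}\big)_+,\qquad v_i=\frac\sigma{n\lambda_i}\,\frac{h_i}{1-h_i},$$
where $\alpha$ is the unique solution of $\sum_iv_i/\lambda_i^\beta=\rho^2$. This equation gives
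$$\mathcal P_n(\sigma,\rho):=\frac\sigma n\sum_i\frac{h_i}{\lambda_i}=\rho^2\alpha^\beta+\frac\sigma n\sum_i\frac{h_i^2}{\lambda_i}=\sum_i\frac{v_i}{1+n\lambda_iv_i/\sigma}.\tag{A.15}$$
Write $\alpha=\ell J^{-a}$, $s=a\beta/2$ and $p=a\beta+a+1$. Then $J\to\infty$, and Riemann sums give
$$\rho^2\sim\frac{\sigma J^p}{n\ell^{1+\beta}}\,\frac s{(a+1+s)p},\qquad\mathcal P_n\sim\frac{\sigma J^{a+1}}{n\ell}\,\frac s{(a+1)(a+1+s)}.$$
Eliminating $J$ yields
$$n^\gamma\mathcal P_n(\sigma,\rho)\to C_*\rho^{2(1-\gamma)}\sigma^\gamma.\tag{A.16}$$
Also $\max_iv_i/\lambda_i^\beta\le\sigma/(n\alpha^{1+\beta})=O(1/J)$.

**Step 2: lower bound.** Fix $\rho'<\rho$ and $K$ with $\sigma_K>0$. In Lemma 10, give column $k\le K$ the variances $v_i$ associated with $(\sigma_k,\rho')$.

The $K\times K$ matrix $R^*R$ has mean $\rho'^2I$. By the last bound in Step 1, the variances of its entries tend to zero. Hence $p_0\to0$. Lemma 10, (A.15) and (A.16) give
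$$\liminf_nn^\gamma\mathcal M_n\ge C_*\rho'^{\,2(1-\gamma)}\sum_{k\le K}\sigma_k^\gamma.$$
Let $\rho'$ increase to $\rho$, and let $K$ increase to the rank of $V_U$.

**Step 3: upper bound.** We may assume that $\sum_k\sigma_k^\gamma<\infty$. For the operator-norm ball, (6) gives $M_i\le\sum_k\min(\rho^2,\Lambda_i\sigma_k)$. Integrating term by term,
$$r_n\le C\sum_k\int_0^\infty x^{-a\beta}\min(1,\sigma_kx^p/n)\frac{dx}x\le Cn^{-\gamma}\sum_k\sigma_k^\gamma,$$
where $C$ does not depend on $V_U$. Since $g=a\beta-1>\gamma$, (A.14) gives $\delta_n=o(n^{-\gamma})$. In particular, Proposition 2 shows that $\hat\Pi$ is consistent in mean square, uniformly on $\Theta$.

Fix $K$ with $\sigma_K>0$, and let $Q$ project on the span of $\psi_1,\dots,\psi_K$. Apply (5) to the responses $(I-Q)y_t$. Their regression operator $(I-Q)\Pi$ lies in $\Theta$, and their error eigenvalues are $\sigma_{K+1},\sigma_{K+2},\dots$. By Proposition 2, the risk for this part is at most
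$$Cn^{-\gamma}\sum_{k>K}\sigma_k^\gamma+o(n^{-\gamma}).$$

For $k\le K$, the vector $f=\Pi^*\psi_k$ satisfies $\sum_i\langle f,\varphi_i\rangle^2/\lambda_i^\beta\le\rho^2$. Let $\tilde f$ be its estimate from (5), based on the first $n_0=\lfloor\sqrt n\rfloor$ observations. Put
$$\hat f_i=\langle\tilde f,\varphi_i\rangle+\frac1{(n-n_0)\lambda_i}\sum_{t>n_0}\langle z_t,\varphi_i\rangle\big(\langle y_t,\psi_k\rangle-\langle z_t,\tilde f\rangle\big).$$
Given the first $n_0$ observations, $\hat f_i$ is unbiased for $\langle f,\varphi_i\rangle$. By Assumption 1 and (A.8),
$$\operatorname{Var}(\hat f_i)\le\frac{\sigma_k+\kappa\lambda_1E\|\tilde f-f\|^2}{(n-n_0)\lambda_i}=(1+o(1))\frac{\sigma_k}{n\lambda_i},$$
uniformly in $i$ and in $\Pi\in\Theta$.

Estimate $f$ by $\sum_ih_i\hat f_i\varphi_i$, with the weights associated with $(\sigma_k,\rho)$. The squared bias is at most $\rho^2\alpha^\beta$. By (A.15), the risk is at most $(1+o(1))\mathcal P_n(\sigma_k,\rho)$.

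Adding the $K$ columns and the remaining part gives
$$\limsup_nn^\gamma\mathcal M_n\le C_*\rho^{2(1-\gamma)}\sum_{k\le K}\sigma_k^\gamma+C\sum_{k>K}\sigma_k^\gamma.$$
Letting $K$ increase to the rank of $V_U$ completes the proof. ∎

## References

Ando, T., 1988. Comparison of norms $|||f(A)-f(B)|||$ and $|||f(|A-B|)|||$. Math. Z. 197, 403–409.

Benatia, D., Carrasco, M., Florens, J.-P., 2017. Functional linear regression with functional response. J. Econometrics 201, 269–291.

Bhatia, R., 1997. Matrix Analysis. Springer, New York.

Birman, M.S., Koplienko, L.S., Solomyak, M.Z., 1975. Estimates for the spectrum of the difference between fractional powers of two self-adjoint operators. Izv. Vyssh. Uchebn. Zaved. Mat. (3), 3–10.

Blanchard, G., Mücke, N., 2018. Optimal rates for regularization of statistical inverse learning problems. Found. Comput. Math. 18, 971–1013.

Brogat-Motte, L., Rudi, A., Brouard, C., Rousu, J., d'Alché-Buc, F., 2022. Vector-valued least-squares regression under output regularity assumptions. arXiv:2211.08958.

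Bunea, F., She, Y., Wegkamp, M., 2011. Optimal selection of reduced rank estimators of high-dimensional matrices. Ann. Statist. 39, 1282–1309.

Chen, J., Sanz-Alonso, D., 2026. Optimal multiscale learning of linear operators. arXiv:2606.16913.

Imaizumi, M., Kato, K., 2018. PCA-based estimation for functional linear regression with functional responses. J. Multivariate Anal. 163, 15–36.

Jin, J., Lu, Y., Blanchet, J., Ying, L., 2023. Minimax optimal kernel operator learning via multilevel training. ICLR. arXiv:2209.14430.

Koltchinskii, V., Mendelson, S., 2015. Bounding the smallest singular value of a random matrix without concentration. Int. Math. Res. Not. 2015, 12991–13008.

Latała, R., van Handel, R., Youssef, P., 2018. The dimension-free structure of nonhomogeneous random matrices. Invent. Math. 214, 1031–1080.

Lepski, O.V., 1990. On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. 35, 454–466.

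Li, Z., Meunier, D., Mollenhauer, M., Gretton, A., 2024. Towards optimal Sobolev norm rates for the vector-valued regularized least-squares algorithm. J. Mach. Learn. Res. 25. arXiv:2312.07186.

Meister, A., 2011. Asymptotic equivalence of functional linear regression and a white noise inverse problem. Ann. Statist. 39, 1471–1495.

Meunier, D., Shen, Z., Mollenhauer, M., Gretton, A., Li, Z., 2024. Optimal rates for vector-valued spectral regularization learning algorithms. arXiv:2405.14778.

Mollenhauer, M., Mücke, N., Sullivan, T.J., 2022. Learning linear operators: Infinite-dimensional regression as a well-behaved non-compact inverse problem. arXiv:2211.08875.

Pinsker, M.S., 1980. Optimal filtering of square-integrable signals in Gaussian noise. Probl. Inf. Transm. 16, 120–133.

Yang, J.-Q., Shi, L., 2024. Stochastic gradient descent for operator learning in Hilbert spaces: Convergence rates and minimax lower bounds. arXiv:2402.04691.
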